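# Passivity is necessary for distributed tracking of networked Euler–Lagrange systems with switching links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks whose nodes and edges carry smooth control-affine systems without feedthrough, and whose edges switch on and off. We prove a converse of the network passivity theorem in which the subsystems are given and only the network varies. Suppose that every subsystem is globally asymptotically stable, that one node system can reproduce smooth outputs and hold constant ones, and that one edge system has an output controllable linearization. If the subsystems are not passive for a common nonzero constant multiplier, then some finite network, undisturbed and connected at every instant, has a solution that does not converge to rest. No uniformity in the network size is assumed. Degrees and switching rates are unrestricted. For Euler–Lagrange agents under Slotine–Li type control, with bounded inertia that does not split into independent parts, the multiplier must be scalar. Hence edge controllers as above, if reachable and forward complete, achieve tracking on all such networks if and only if they are passive. Under a growth condition on the free motions, we also show that a total storage function certifies any network-independent exponential rate, up to an arbitrarily small loss.

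## 1. Introduction

Teams of robots and networks of machines are assembled from a few types of components. Their number and their communication links are rarely known when the controllers are designed, and links fail and recover during operation. One therefore wants local controllers that work on every network.

For a single Euler–Lagrange (EL) system, the standard tool is passivity-based control (Ortega et al., 1998), including the tracking controllers of Slotine and Li (1987) and Fossen and Berge (1997). Passivity survives power-conserving interconnection (Moylan and Hill, 1978), which underlies the coordination methods of Chopra and Spong (2006), Arcak (2007) and Bürger et al. (2014). Reyes-Báez et al. (2018) place a strictly passive tracking loop at each node and a strictly passive artificial spring at each edge. The total storage is then a strict Lyapunov function, with a rate that does not depend on the graph. Sufficient conditions of this kind continue to be developed (Su et al., 2026), and Bai and Arcak (2010) show that switching can destabilize related designs.

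Much less is known about necessity. Colgate and Hogan (1988), Stramigioli (2015) and Khong and van der Schaft (2018) prove, for various classes of systems, that stability against *all* passive environments forces passivity. The last of these papers names converse results for networks as future work. Ringh et al. (2022) obtain frequency-dependent multipliers for linear loops that are stable under all positive scalings. These results do not settle the question for a nonlinear network, where a controller meets only copies of the given agents and controllers.

Here we answer that question for switching links, under the assumptions of Section 2.2. If no nonzero constant multiplier makes the components passive, a finite network of them sustains a motion forever (Theorem 1). For EL agents with indecomposable inertia, this makes ordinary passivity of reachable, forward complete edge controllers necessary and sufficient for tracking (Theorem 3). The same construction gives a converse to the exponential estimate of Reyes-Báez et al. (Theorem 2).

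Several ingredients are borrowed:

- the generalized Tellegen identity (Penfield et al., 1970);
- averaging in switched circuits (Brockett and Wood, 1974);
- superposition of time shifts followed by convex separation (Megretski and Treil, 1993; compare Feinberg and Lavine, 1983);
- the available storage (Willems, 1972).

The new step is to build an almost lossless switched converter, together with its own power supply, from the given components alone.

Section 2 contains the preliminaries. Section 3 proves the general converse theorems, and Section 4 applies them to EL networks. Section 5 gives examples.

## 2. Preliminaries on networked Euler–Lagrange systems

### 2.1 Graphs

Graphs are finite and oriented, and have no loops. The incidence number $b_{ik}$ is $-1$ if node $i$ is the tail of edge $k$, $+1$ if it is the head, and $0$ otherwise. A graph is *simple* if any two nodes are joined by at most one edge.

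### 2.2 Node, edge and network dynamics

A *library* is a collection of node systems and edge systems
$$
\dot x=f(x)+G(x)u,\quad y=h(x),\qquad\qquad \dot\zeta=f_e(\zeta)+G_e(\zeta)\mu,\quad \tau=h_e(\zeta).
$$
The state spaces are Euclidean, $u,y,\mu,\tau\in\mathbb R^n$, all maps are smooth, and $f,h,f_e,h_e$ vanish at the origin, which we call *rest*. A *motion* is a solution under a bounded measurable input. It is *free* if the input is zero. We refer to node inputs as forces.

A network assigns a library system to each node and each edge of a graph, and couples them by
$$
u_i=-\sum_k b_{ik}\sigma_k(t)\tau_k,\qquad \mu_k=\sigma_k(t)\sum_i b_{ik}y_i. \tag{1}
$$
An edge with $\sigma_k=0$ is off: it moves freely and exerts no force. The stacked state is denoted by $X$.

**Definition 1.** A network is *admissible* if its graph is simple, the $\sigma_k$ are piecewise constant with values in $\{0,1\}$, and at every instant the edges that are on connect all nodes. In a *relaxed* network we allow parallel edges and any measurable $\sigma_k(t)\in[0,1]$.

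**Definition 2.** Let $\Gamma\in\mathbb R^{n\times n}$. Put $w=y^\top\Gamma u$ for nodes and $w=\mu^\top\Gamma\tau$ for edges. A system is *$\Gamma$-passive* if $\int_0^Tw\,dt\ge0$ for every motion from rest. It is *passive* if this holds with $\Gamma=I$.

For every $\Gamma$, (1) gives
$$
\sum_i y_i^\top\Gamma u_i+\sum_k\mu_k^\top\Gamma\tau_k=0. \tag{2}
$$
We use the following assumptions.

- **(A1)** One node system, the *relay system*, has two properties. Every smooth signal on $[0,T]$ that vanishes near $0$ is its output from rest for some smooth input. Every constant vector is its output at an equilibrium under some constant input.
- **(A2)** One edge system has a linearization $(A_e,B_e,C_e)$ at rest whose reachable subspace $\mathcal R$ satisfies $C_e\mathcal R=\mathbb R^n$.
- **(A3)** For every system, rest is globally asymptotically stable under zero input.
- **(A4)** There is $\kappa$ such that all free motions of all systems exist for $t\in\mathbb R$ and satisfy $|x(t)|\le\kappa e^{\kappa|t|}|x(0)|$.

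The spring $\dot\zeta=\mu-K_\zeta\zeta$, $\tau=K_\zeta\zeta$, $K_\zeta>0$, of Reyes-Báez et al. (2018) satisfies (A2)–(A4).

The next lemma is standard; see Sontag (1998, Ch. 2) for the first part.

**Lemma 1.** *Let a smooth system $\dot X=f_0(X)+\sum_jc_j(t)f_j(X)$ have a solution on $[0,T]$. If a sequence of controls converges weak-$*$ in $L_\infty$ to $c$, the solutions with the same initial state eventually exist on $[0,T]$ and converge uniformly. A control with values in the convex hull of a finite set is a weak-$*$ limit of piecewise constant controls with values in that set.*

A *tie* consists of $m$ identical parallel edges that start at rest and have $\sigma\equiv1/m$. It acts like one edge whose input is divided by $m$. On a bounded interval, its effect on a solution therefore vanishes as $m\to\infty$.

**Lemma 2.** *Let $X$ be a solution, on $[0,T]$ or $[0,\infty)$, of a relaxed network whose ties connect all nodes, and let $\eta>0$. Some admissible network has a solution consisting of edges at rest and of copies of one trajectory $\tilde X$ with $|\tilde X(t)-X(t)|\le\eta2^{-\lfloor t\rfloor}$.*

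*Proof.* We follow the backward argument of Ingalls et al. (2003). The signal $\sigma$ lies in the convex hull of the $0$–$1$ vectors that switch on at least one edge of each tie. Put $\delta_0=\eta$.

Given $\delta_j$, Lemma 1 in reversed time provides a piecewise constant signal on $[j,j+1]$, with such values, whose backward solution from $X(j+1)$ stays within $\delta_j/2$ of $X$. Choose $\delta_{j+1}\le\delta_j/2$ so that all backward solutions from the closed $\delta_{j+1}$-ball about $X(j+1)$ stay within $\delta_j$ of $X$. The images of these balls at time $0$ are nested, nonempty and compact. A common point is the initial state of $\tilde X$.

Number the edges $1,\dots,k_0$ and take $L>2k_0$. Use nodes $(i,a)$ with $a\in\mathbb Z_L$. If edge $k$ runs from $i$ to $i'$, let a copy run from $(i,a)$ to $(i',a+k)$ for each $a$. This graph is simple and carries $L$ copies of $\tilde X$. Finally, join $(i,0),\dots,(i,L-1)$ by a path of edges that are always on. These edges have zero input and remain at rest, and the network is now connected at every instant. ∎

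### 2.3 Tracking controller for a single agent

An agent obeys $M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\mathsf f$ on $\mathbb R^n$. We assume that $M$ is smooth with $0<m_1I\le M(q)\le m_2I$, and that $C$ is given by the Christoffel symbols.

For a smooth reference $q_d$ and symmetric gains $\Pi,K_d>0$, set $\tilde q=q-q_d$, $v_r=\dot q_d-\Pi\tilde q$ and $s=\dot q-v_r$. The backstepping form of the Slotine–Li law,
$$\mathsf f=M\dot v_r+Cv_r+g-K_ds-\Pi\tilde q+u,$$
gives
$$
\dot{\tilde q}=-\Pi\tilde q+s,\qquad M(q)\dot s+C(q,\dot q)s+K_ds+\Pi\tilde q=u,\qquad y=s. \tag{3}
$$
Since $\dot M-2C$ is skew-symmetric, $S=\frac12s^\top Ms+\frac12\tilde q^\top\Pi\tilde q$ satisfies
$$
\dot S=-|\Pi\tilde q|^2-s^\top K_ds+s^\top u. \tag{4}
$$
For constant $q_d$, (3) is a node system. It satisfies (A3) and (A4) by (4). It satisfies (A1) because, given $s$, we can solve (3) for $\tilde q$ and then for $u$.

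## 3. Necessity of node & edge passivity

### 3.1 Problem formulation and results

We ask which libraries converge to rest on every admissible network, and which do so at a common exponential rate.

**Theorem 1.** *Assume (A1)–(A3). Suppose that no $\Gamma\ne0$ makes all systems of the library $\Gamma$-passive. Then for every $\bar y\ne0$ there is an admissible network with a bounded solution on $[0,\infty)$ along which the output of one node converges to $\bar y$.*

Call the library *exponentially passive with rate $\beta$* if there are $\Gamma$, constants $0<k_1\le k_2$, and a function $S$ for each system, such that along all its motions
$$
k_1|x|^2\le S(x)\le k_2|x|^2,\qquad e^{\beta T}S(x(T))\le S(x(0))+\int_0^Te^{\beta t}w\,dt. \tag{5}
$$
Here $x$ denotes a node or an edge state. Summing (5) and using (2) gives $|X(t)|^2\le(k_2/k_1)e^{-\beta t}|X(0)|^2$ on every network.

**Theorem 2.** *Assume (A1), (A2) and (A4). Suppose that there are $c,\beta_0$ such that all solutions of all admissible networks satisfy*
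$$
|X(t)|^2\le c\,e^{-\beta_0t}|X(0)|^2. \tag{6}
$$
*Then the library is exponentially passive with every rate $\beta<\beta_0$, each time with an invertible $\Gamma$.*

### 3.2 Network construction

We hold a few nodes at constant outputs and power any desired motion from them. The net cost of a motion turns out to be a matrix, its moment. When no multiplier exists, these costs can be made to cancel.

Fix $\beta\in\mathbb R$, with $\beta=0$ for Theorem 1. Fix a basis $a_1,\dots,a_n$ of $\mathbb R^n$, with $a_1=\bar y$ for Theorem 1. The *bus* consists of one copy of the relay system for each
$$\nu\in\mathcal B=\{0,\pm a_1,\dots,\pm a_n\},$$
placed at an equilibrium with output $\nu$. Let $\bar u=(\bar u_\nu)$ be the forces that hold it there.

A *module* is a relaxed network containing the bus, with piecewise continuous signals on an interval $[0,T]$, together with a solution computed as if the bus outputs were fixed. Let $F=(F_\nu)$ be the force it exerts on the bus. Its *impulse* is $\int_0^Te^{\beta t}F\,dt$. For $Q=(Q_\nu)$ define the surjective linear map
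$$
[Q]=\sum_{\nu\in\mathcal B}\begin{pmatrix}1\\ \nu\end{pmatrix}Q_\nu^\top\in\mathbb R^{(n+1)\times n}.
$$
A *test motion* $\xi$ is a motion on some $[0,T]$ whose input is smooth and vanishes near $0$. Its *moment* is, for a node and an edge respectively,
$$
\mathcal M(\xi)=\int_0^Te^{\beta t}\begin{pmatrix}1\\ y\end{pmatrix}u^\top dt,\qquad \mathcal M(\xi)=\int_0^Te^{\beta t}\begin{pmatrix}0\\ \mu\end{pmatrix}\tau^\top dt.
$$
All auxiliary edges below carry the system of (A2).

**Lemma 3.** *Let $I=[t_1,t_2]\subset[0,T)$ with $t_1<t_2$. There are $\nu_1,\dots,\nu_r\in\mathcal B$ and smooth functions $\chi_1,\dots,\chi_r\ge0$, with disjoint supports inside $I$, that have the following properties.*

*Let $\zeta_l^\epsilon$ be the motion from rest under the input $\epsilon\chi_l\nu_l$, and let $W_\epsilon=\epsilon^{-1}(\tau_1^\epsilon,\dots,\tau_r^\epsilon)\in\mathbb R^{n\times r}$. As $\epsilon\to0$, we have $\zeta_l^\epsilon=O(\epsilon)$, and $W_\epsilon$ converges uniformly on $[t_2,T]$ to some $W$.*

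*There are $\rho_0,K>0$ such that every matrix $V$ within $\rho_0$ of $W([t_2,T])$ has rank $n$ and pseudoinverse $\|V^+\|\le K$. For these $V$ and all $d\in\mathbb R^n$, a locally Lipschitz map $\lambda$ satisfies*
$$
V\lambda(V,d)=d,\qquad 0\le\lambda_l(V,d)\le K|d|.
$$

*Proof.* The vectors $e^{A_e(t_2-t)}B_ea_j$ with $t_1<t<t_2$ span $\mathcal R$. Select a basis among them and add its negatives. The convex hull of these vectors has $0$ in its interior relative to $\mathcal R$. This remains true when the times are made distinct and point values are replaced by averages against narrow bumps.

After positive rescaling of the bumps, the vectors $z_l=\int e^{A_e(t_2-t)}B_e\nu_l\chi_l\,dt$ span $\mathcal R$ and sum to zero. Linearization gives
$$W(t)=C_ee^{A_e(t-t_2)}(z_1,\dots,z_r).$$
Thus $W$ has rank $n$ and $W\mathbf 1=0$. For small $\rho_0$ we have $\|V^+\|\le K_0$ and $|V^+V\mathbf 1|\le\frac12$. Take
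$$\lambda=V^+d+2K_0|d|(\mathbf 1-V^+V\mathbf 1).\qquad∎$$

A *bundle* of size $m$ consists of $m$ edges of each index $l=1,\dots,r$, all starting at rest. We *charge it on $I$* by setting $\sigma_l=\epsilon\chi_l$ while the head output minus the tail output equals $\nu_l$ on the support of $\chi_l$. Let $v_I$ be a smooth signal equal to $\nu_l$ on each such support.

The total squared norm of a charged bundle and its charging forces are $O(m\epsilon^2)$. It can afterwards exert forces of the larger order $m\epsilon$. The construction rests on this difference.

**Lemma 4.** *Given $0<t_1<T$, there is $K$ with the following property. Let a node have a prescribed continuous output $y$, and let $d$ be piecewise continuous, with $y=d=0$ on $[0,t_1]$. Let*
$$E>K\int_0^T|d|(1+|y|)\,dt.$$
*Then one can attach edges between this node and the bus, starting at rest, that exert exactly the force $d$ on the node. Their total squared norm, and the $L_1$ norm of their force on the bus, are at most $KE$.*

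*Proof.* Take $m$ large and $m\epsilon^2=E$. Use one bundle whose edges of index $l$ run from the node to bus node $\nu_l$. Use a second whose edges of index $l$ run from bus node $-\nu_l$ to the node. Charge both on $[0,t_1]$. They have equal states, so their forces on the node cancel.

Then switch the second bundle off. For the first, put
$$V=\epsilon^{-1}(\tau_1,\dots,\tau_r),\qquad \sigma=\lambda(V,d)/(m\epsilon).$$
Its force on the node is $m\epsilon V\sigma=d$. As long as this feedback is defined and $|\zeta_l|\le1$, Gronwall's inequality gives
$$
|\zeta_l-\zeta_l^\epsilon|\le K_1\int_{t_1}^t|\mu_l|\le\frac{K_2\epsilon}{E}\int_0^T|d|(1+|y|)\le\frac{K_2}{K}\,\epsilon .
$$
Here $K_1,K_2$ do not depend on $y,d,E,m$. For large $K$, and then large $m$, the matrix $V$ thus stays strictly within $\rho_0$ of $W$ and $\sigma\le1$.

The squared norms and the charging forces are $O(E)$. After $t_1$ the force on the bus is $O(|d|)$. Enlarging $K$ gives the stated bounds. ∎

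**Lemma 5.** *Let $\xi$ be a test motion on $[0,T]$, let $[Q]=-\mathcal M(\xi)$, and let $0<\eta<1$. There are an integer $L$ and a module on $[0,T]$ such that:*

1. *it contains $L$ systems that start at the initial state of $\xi$ and stay within $\eta$ of $\xi$;*
2. *its other systems, apart from the bus, start at rest and have total squared norm at most $\eta L$;*
3. *its impulse is within $\eta L$ of $LQ$.*

*Proof.* Choose $t_0\in(0,T)$ so that the input vanishes on a neighbourhood of $[0,t_0]$. Suppose first that $\xi$ is a motion of a node $*$. Call $*$ and the bus nodes *ports*. In $[0,t_0)$ choose disjoint closed intervals $I_0=[0,t_1]$, $I$, and $I_p$ for each port $p$.

On $[t_0,T]$ put $F_*=u$. Choose a continuous bus force $F$ with $[F]=-\binom1y u^\top$ and impulse $Q$. This is done by applying a right inverse of $[\cdot]$ and adding a constant from its kernel. Summing over all ports, we have
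$$
\sum_pF_p=0,\qquad\sum_py_pF_p^\top=0. \tag{7}
$$

*Step 1: a bundle with movable ends.* Consider a bundle of size $m=\lceil K/\epsilon\rceil$ charged on $I$, and put
$$c_{pl}=-(W_\epsilon^+F_p)_l/(m\epsilon).$$
Choose $K$ so that $\sum_{p,l}|c_{pl}|\le2$. On $[t_0,T]$ consider the auxiliary coupling
$$
\mu_l=\sum_pc_{pl}y_p,\qquad\text{force on port }p=-m\sum_lc_{pl}\tau_l. \tag{8}
$$
The motions $\xi$ and $\zeta_l^\epsilon$ solve these equations. Indeed, along them $\mu_l=0$ by (7), and the force on $p$ is $W_\epsilon W_\epsilon^+F_p=F_p$.

By (7) again, $\sum_pc_{pl}=0$. Hence $c(t)$ lies in the convex hull of $0$ and the *modes* $(l,p,p')$, defined by $c_{pl}=1$, $c_{p'l}=-1$ and all other entries zero.

By Lemma 1, we can replace $c$ by a signal that equals a mode on each of finitely many disjoint closed intervals in $(t_0,T)$ and vanishes elsewhere. We call these intervals *slots*. We choose the approximation so that $*$ stays within $\eta$ of $\xi$, $|\zeta_l-\zeta_l^\epsilon|\le\epsilon$, and the impulse is within $\eta/2$ of $Q$. From now on $y_p$ and $\tau_l$ refer to this solution. It is smooth on each slot, and $m\tau_l=O(1)$.

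*Step 2: fixed ends.* Add two relay nodes $+$ and $-$, and let the bundle run from $-$ to $+$. For each port $p$ add a bundle from $p$ to $+$ and a bundle from $-$ to $p$, each of size $m'=\lceil K'/\epsilon\rceil$. Prescribe the relay outputs as follows.

| Interval | $y_+$ | $y_-$ | Action |
|---|---|---|---|
| near $I_0$ | $0$ | $0$ | none |
| $I$ | $v_I/2$ | $-v_I/2$ | charge the bundle of Step 1 |
| $I_p$ | $y_p+v_{I_p}$ | $y_p-v_{I_p}$ | charge both bundles at $p$ |
| slot with mode $(l,p,p')$ | $y_p$ | $y_{p'}$ | see below |

Interpolate smoothly in between, with $|y_\pm|$ bounded independently of $\epsilon$ and of the slots. During $I_p$ the forces of the two bundles on $p$ cancel.

In a slot with mode $(l,p,p')$, switch on the edges of index $l$ of the first bundle. On the bundles $p\to+$ and $-\to p'$ use
$$\sigma=\lambda(W_\epsilon,-m\tau_l)/(m'\epsilon),$$
each with its own $W_\epsilon$ and $\lambda$. For large $K'$ we have $\sigma\le1$. All edges not mentioned are off.

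These two bundles join nodes with equal outputs, so they keep moving freely. They exert $-m\tau_l$ on $p$ and $m\tau_l$ on $p'$, and they cancel the force of the first bundle on each relay. This reproduces (8) exactly.

*Step 3: driving the relays.* Take $L$ copies of everything except the bus and the two relays. The edges exert a net force on the relays only while being charged, and this force is $O(L\epsilon)$. By (A1), the prescribed relay outputs require smooth inputs that vanish on $I_0$ and do not depend on $L$.

Supply the missing forces by Lemma 4. The total auxiliary squared norm and the additional impulse are at most $K''L\epsilon+C_\epsilon$. Here $K''$ is independent of $\epsilon$, the slots and $L$, and $C_\epsilon$ is independent of $L$. Choosing $\epsilon$ small, then the slots, and then $L$ large proves the node case.

*Edge motions.* Let $u_*$ produce the output $\mu$ from rest at a new relay node $*$, with $u_*=0$ on $[0,t_0]$. Connect $L'$ copies of the given edge from bus node $0$ to $*$, and switch them on at $t_0$.

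On $[t_0,T]$ the node $*$ needs the additional force $F_*=u_*+L'\tau$, and bus node $0$ receives $L'\tau$ from these edges. Choose $F$ so that (7) holds. The total bus force then has image
$$-\begin{pmatrix}1\\ \mu\end{pmatrix} u_*^\top-L'\begin{pmatrix}0\\ \mu\end{pmatrix}\tau^\top$$
under $[\cdot]$. Its impulse can therefore be chosen as $L'Q+O(1)$ when $L'\to\infty$.

Fix $L'$ so large that this error and the squared norm of $*$ are small compared with $\eta L'$. Then apply Steps 1–3, with a sufficiently small tolerance, to $*$ together with its $L'$ edges. ∎

The last component absorbs the errors left by Lemma 5.

**Lemma 6.** *There are a module from rest on $[0,1]$, a neighbourhood $\mathcal U$ of its final state, and $\rho,t_s>0$ with the following property. From any state in $\mathcal U$, a locally Lipschitz feedback for $\sigma$ makes it exert any prescribed measurable force $D$, $|D|\le\rho$, on the bus during $[1,1+t_s]$. Its state stays in a fixed compact set. This remains true under additional forces of norm at most one on its nodes.*

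*Proof.* For each $\nu\in\mathcal B$ take a relay with output $0$ near $[0,\frac14]$ and output $\nu+v_I$ on $I=[\frac12,\frac34]$. Charge on $I$ a bundle of size one from bus node $\nu$ to this relay, with $\epsilon$ small. Drive the relays by Lemma 4.

After time $1$, switch off all other edges and use $\sigma=\lambda(V,D_\nu)/\epsilon$ on these bundles. For small $\rho$ we have $\sigma\le1$. Near the final state the vector field is bounded uniformly in $\sigma$ and in the additional forces. So $V$ stays in the domain of $\lambda$ for a short time $t_s$. ∎

We call this module the *regulator* and say that it is *in service* during $[1,1+t_s]$. Let $Q^0$ be its impulse on $[0,1]$.

### 3.3 Analysis of the interconnected system

Suppose that a nonempty finite family of test motions satisfies
$$
\sum_{j\ge1}\alpha_j\mathcal M(\xi_j)=[Q^0],\qquad\alpha_j>0. \tag{9}
$$
Choose $Q^j$ with $[Q^j]=-\mathcal M(\xi_j)$. After correcting $Q^1$ by an element of the kernel of $[\cdot]$, we have $Q^0+\sum_j\alpha_jQ^j=0$.

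Let module $j$, with multiplicity $L_j$, be given by Lemma 5. Let module $0$ be the regulator, with $\alpha_0=L_0=1$. For a large $H$, start a copy of module $j$ at every time $\theta\in\mathbb R$ at which
$$\frac{H\alpha_j}{L_j}\int_0^\theta e^{-\beta r}dr$$
is an integer. All copies share the bus, and the edges of a copy are off outside its own time interval.

For piecewise continuous $\Phi$ with compact support, convergence of Riemann sums gives
$$
\frac1H\sum_\theta\Phi(t-\theta)\longrightarrow\frac{\alpha_j}{L_j}e^{-\beta t}\int e^{\beta r}\Phi(r)\,dr. \tag{10}
$$
The convergence is uniform for bounded $t$, and uniform on $\mathbb R$ if $\beta=0$.

Let $n_s(t)$ count the regulators in service, and let $F^{\rm tot}$ be the bus force of all other copies. By (10), the limit of $F^{\rm tot}/H$ has norm at most $\eta e^{-\beta t}\sum_j\alpha_j$. The limit of $n_s/H$ is a fixed positive multiple of $e^{-\beta t}$. For small $\eta$ and large $H$, therefore,
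$$
|\bar u-F^{\rm tot}(t)|\le\tfrac12\rho\,n_s(t),\qquad n_s(t)\ge1. \tag{11}
$$
This holds on any given $[0,T]$, and on $[0,\infty)$ if $\beta=0$.

For $t\ge0$, let each regulator in service exert $(\bar u-F^{\rm tot})/n_s$. For $t<0$, let it exert zero. From time $0$ on, the bus receives exactly $\bar u$ and stays at its equilibrium. We have obtained a true solution of (1).

*Proof of Theorem 1.* Take $\beta=0$. Consider the convex cone generated by the moments of test motions from rest. If it is not the whole space, some nonzero linear functional is nonnegative on it. That is, for some $(\ell,\Gamma)\ne0$,
$$
\int(\ell^\top u+y^\top\Gamma u)\,dt\ge0,\qquad\int\mu^\top\Gamma\tau\,dt\ge0
$$
along all these motions. Applying inputs $\pm\epsilon u$ and letting $\epsilon\to0$ gives $\ell=0$, so $\Gamma\neq0$. By Lemma 1 the inequalities extend to all motions from rest, contrary to the hypothesis.

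Hence (9) holds with motions from rest. Fix $\eta$ and $H$ as in (11). It remains to make the network finite and connected.

The number of modules in progress at any time is bounded. By continuous dependence, there is $\delta\in(0,1)$ with the following property. If each module starts within $\delta$ of rest, keeps its switching signals outside service, and suffers extra forces of norm at most $\delta$, then:

- $F^{\rm tot}$ changes by at most $\rho/4$;
- every regulator enters service in $\mathcal U$;
- every module ends in a fixed compact set.

By (A3), there is $T'$ such that free motions from these compact sets are within $\delta/2$ of rest from time $T'$ on. The starting times of each module are equally spaced. We can therefore use finitely many copies of it in rotation, each idle for a fixed time of at least $T'$ between uses. There is $\delta'\in(0,\delta]$ such that, under extra forces of norm at most $\delta'$, each copy is still within $\delta$ of rest at its next start.

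Now tie every other node to bus node $0$. As long as the tie forces are at most $\delta'$, and at most $\rho/4$ in total on the bus, the preceding statements hold by induction over the starting times. By (11), the regulators in service can then also compensate both perturbations and hold the bus exactly.

Meanwhile all node outputs are bounded independently of the tie size $m$, so the tie inputs are $O(1/m)$. An asymptotically stable equilibrium is stable under small persistent inputs (Khalil, 2002, Ch. 9). For large $m$, the tie forces therefore never reach the stated bounds.

Start the modules in progress at their nominal states and all other modules at rest. This gives a bounded solution on $[0,\infty)$ of a finite relaxed network, in which bus node $a_1$ has output $\bar y$. Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* By adding ties and applying Lemma 2, we see that (6) holds for relaxed networks. Fix $\beta<\beta_0$ and $T>0$ with $ce^{-\beta_0T}\le e^{-\beta T}$.

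We now allow test motions with arbitrary initial states. Short motions of the relay system from the bus equilibria have moments whose directions approximate any $\binom1\nu u^\top$. The cone of moments is therefore dense and, being convex, is the whole space.

Take a family satisfying (9), where $\xi_j$ has state $x_j$ on $[0,T_j]$. Put
$$
A=\sum_j\alpha_j\int_0^{T_j}e^{\beta r}|x_j|^2dr,\qquad a=\sum_j\alpha_j|x_j(0)|^2,\qquad z=\sum_j\alpha_je^{\beta T_j}|x_j(T_j)|^2.
$$
Keep the finitely many module copies whose intervals meet $[0,T]$. Outside these intervals they move freely. Let $H\to\infty$ and then $\eta\to0$. By (10), Lemma 5 and (A4),
$$
\limsup\frac{|X(0)|^2}{H}\le A+Ka+K,\qquad\liminf\frac{|X(T)|^2}{H}\ge e^{-\beta T}A+\frac zK,
$$
with $K$ independent of the family. The terms in $A$ come from copies in progress. The term in $a$ comes from copies yet to start, the term in $z$ from finished copies, and the constant from the regulators.

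In (6) the terms in $A$ cancel, which leaves $z\le k_2(a+1)$ for a constant $k_2$. Add to one fixed family satisfying (9) an arbitrarily large multiple of a family with total moment zero. It follows that $z\le k_2a$ for every family with total moment zero.

The infimum of $k_2a-z$ over families with a given total moment is thus a finite sublinear function of that moment. It has a linear minorant. As in the previous proof, small inputs from rest show that the coefficient $\ell$ vanishes. So for some $\Gamma$, and by Lemma 1 for all motions,
$$
e^{\beta t}|x(t)|^2\le k_2|x(0)|^2+\int_0^te^{\beta r}w\,dr. \tag{12}
$$
Define
$$S(x_0)=\sup\Big\{e^{\beta t}|x(t)|^2-\int_0^te^{\beta r}w\,dr\Big\},$$
over all $t\ge0$ and all motions from $x_0$. Then $|x|^2\le S(x)\le k_2|x|^2$, and concatenation of motions gives (5).

Finally, suppose that $v^\top\Gamma=0$ with $v\ne0$. By (A1), some motion leaves rest with output always parallel to $v$. It has $w=0$, which contradicts (12). ∎

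## 4. Passivity-based tracking of Euler–Lagrange networks

### 4.1 Slotine–Li agents

In general the multiplier of Theorem 1 may be singular. For mechanical agents, the Coriolis terms restrict it.

**Definition 3.** An inertia matrix is *decomposable* if there is a nontrivial splitting $\mathbb R^n=E_1\oplus E_2$ in which the kinetic energy has the form $T_1(q_1,v_1)+T_2(q_2,v_2)$. Otherwise it is *indecomposable*.

Every agent with $n=1$ is indecomposable. So is the planar two-link arm (Section 5).

**Lemma 7.** *Let $M$ be indecomposable and $q_d$ constant. If $\int_0^Te^{\beta t}s^\top\Gamma u\,dt\ge0$ for all motions of (3) from rest, then $\Gamma=cI$ with $c\ge0$.*

*Proof.* Let $p$ be a smooth path on $[0,1]$, equal to $q_d$ near $0$. Take the motion $q(t)=p(t/\delta)$, multiply the inequality by $\delta^2$, and let $\delta\to0$. This gives
$$
\mathcal I(p)=\int_0^1p'^\top\Gamma\big(M(p)p''+C(p,p')p'\big)\,dr\ge0.
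$$
If $p=q_d$ also near $1$, reversing the path changes the sign of $\mathcal I$. So $\mathcal I$ vanishes on all such loops, and its Euler–Lagrange expression vanishes identically.

Put $R=\Gamma M$. The third-order term of that expression is $(R^\top-R)p'''$, so $R$ is symmetric. Integrating by parts on loops gives $\mathcal I=\int\Psi(p,p')\,dr$, where
$$
\Psi(q,v)=v^\top\Gamma\big(C(q,v)-\tfrac12\partial_vM(q)\big)v
$$
and $\partial_v$ is the directional derivative in $q$. The second-order term of the Euler–Lagrange expression shows that the Hessian of $\Psi$ in $v$ is zero. Since $\Psi$ is a homogeneous cubic in $v$, we get $\Psi=0$.

Symmetry of $R$ means that $\Gamma^\top$ is self-adjoint for every inner product $M(q)$. Hence $\mathbb R^n$ is the sum of its eigenspaces $E_a$, with real eigenvalues $c_a$, and these spaces are $M(q)$-orthogonal for all $q$. Write $v=\sum_av_a$. From $C(q,v)v=(\partial_vM)v-\frac12\nabla_q(v^\top Mv)$ we obtain
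$$
0=\Psi=\tfrac12\sum_{a\ne b}(c_b-c_a)\,v_b^\top(\partial_{v_a}M)v_b .
$$
The terms have different multidegrees, so each vanishes. The block of $M$ on $E_b$ therefore depends only on the $E_b$ component of $q$. Indecomposability gives $\Gamma=cI$.

For a path with $p'(1)\ne0$ we have $\mathcal I=\frac c2p'(1)^\top Mp'(1)$, so $c\ge0$. ∎

**Theorem 3.** *Let the nodes be agents (3) with arbitrary fixed gains, at least one with indecomposable inertia. Let the edge systems satisfy (A2) and (A3). Assume that they are forward complete under bounded inputs and that all their states are reachable from rest. The following are equivalent.*

1. *Every edge system is passive.*
2. *For every smooth reference and every admissible network, all solutions exist on $[0,\infty)$ and satisfy $q_i-q_d\to0$ for all $i$.*
3. *Statement 2 holds for one constant reference.*

*Proof.* Assume 1. Precede the motion of an edge by a motion from rest to its initial state. Passivity shows that $\int_0^t\mu_k^\top\tau_k$ is bounded below in $t$. By (2) and (4), all $\tilde q_i$ and $s_i$ are then bounded and square integrable. The edge inputs are bounded, so the solution exists for all time. Since $\tilde q_i,\dot{\tilde q}_i\in L_2$, we have $\tilde q_i\to0$. This proves 2, which contains 3.

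Now let some edge system be non-passive, and fix a constant reference. By Lemma 7, no $\Gamma\ne0$ makes the library $\Gamma$-passive. Theorem 1 gives a solution with $s_i\to\bar y$ for some $i$. By (3), $\tilde q_i\to\Pi^{-1}\bar y\ne0$, so 3 fails. ∎

Thus no choice of local gains compensates for a non-passive edge, and the lasting tracking error can be made as large as we wish.

**Corollary 1.** *Consider finitely many types of agents (3), at least one with indecomposable inertia, and edge systems satisfying (A2) and (A4). A bound (6) with $\beta_0>0$ holds for all references and admissible networks if and only if the edge systems satisfy (5) with $w=\mu^\top\tau$ and common constants $k_1,k_2,\beta>0$.*

*Proof.* Sufficiency follows from (2) and (4). For necessity, apply Theorem 2 to a constant reference. Lemma 7 gives $\Gamma=cI$ with $c>0$, and we divide the storage functions by $c$. ∎

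### 4.2 Computed torque agents

The choice of node controller matters too. Consider $\mathsf f=M(\dot v_r-K_ds)+C\dot q+g+u$, where the coupling $u$ again enters as a physical force. The closed loop is
$$
\dot{\tilde q}=-\Pi\tilde q+s,\qquad M(q)(\dot s+K_ds)=u,\qquad y=s. \tag{13}
$$

**Corollary 2.** *Suppose that $M(q)v$ is constant in $q$ only for $v=0$. For every edge system satisfying (A2) and (A3), passive or not, and every constant reference, some admissible network of agents (13) has a solution that fails to track.*

*Proof.* System (13) satisfies (A1) and (A3). Suppose that it is $\Gamma$-passive. The proof of Lemma 7, without the term in $C$, shows that $R=\Gamma M$ is symmetric and that $v^\top(\partial_vR)v=0$. Hence
$$(q'-q)^\top\big(R(q')-R(q)\big)(q'-q)=0\quad\text{for all }q,q'.$$
Put $q'=rv$, divide by $r^2$ and let $r\to\infty$. Since $R$ is bounded, $v^\top R(q)v=\lim v^\top R(rv)v$, which does not depend on $q$. So $R=M\Gamma^\top$ is constant, and $\Gamma=0$. Theorem 1 applies. ∎

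### 4.3 Fixed graphs

For scalar linear edges, a moving reference can take over the role of switching.

**Proposition 1.** *Let identical agents (3) have inertia independent of the first coordinate, and let $\Sigma=C(q^*,e_1)\ne0$ for some $q^*$. Let the edges be linear with transfer matrix $k(p)I$, where $k$ is real-rational, stable, strictly proper and not passive. For all large $N$ there is $\Omega$ such that tracking of $q_d=q^*+\Omega te_1$ is unstable on the fixed complete graph with $N$ nodes.*

*Proof.* The error dynamics are autonomous, and $\Sigma$ is skew-symmetric. The graph Laplacian has the eigenvalue $N$. By linearization, it suffices to find $p$ with $\operatorname{Re}p>0$ at which
$$
pM(q^*)+\Omega\Sigma+K_d+\Pi(pI+\Pi)^{-1}+Nk(p)I \tag{14}
$$
is singular. By hypothesis, $\operatorname{Re}k<0$ somewhere in the open right half-plane.

Suppose first that $\operatorname{Re}k(p_0)=0$ at some point $p_0$ there. Choose a real $\omega$ with $\det(\omega\Sigma+k(p_0)I)=0$, and put $\Omega=N\omega$. The determinant of (14), divided by $N^n$, converges locally uniformly to $\det(\omega\Sigma+k(p)I)$. This function is not identically zero, because $k$ is not constant. Hurwitz's theorem gives a zero near $p_0$.

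Otherwise $k(1)<0$, and we take $\Omega=0$. For large $N$, the symmetric matrix (14) is negative definite at $p=1$. It is positive definite for large real $p$, so it is singular in between. ∎

## 5. Examples

**Two-link arm.** Here $M=M_0+M_1\cos q_2$, where $M_1=a\left(\begin{smallmatrix}2&1\\1&0\end{smallmatrix}\right)$ is invertible.

If $M$ were decomposable, it would be diagonal in some basis, and both diagonal entries would vary with $q_2$. Each entry would also be constant along the other basis vector. Both basis vectors would then have zero second component, which is impossible. So Theorem 3 and Corollary 1 apply.

Corollary 2 applies because $M_1$ is invertible. Proposition 1 applies with $\Sigma=a\sin q_2^*\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

**Switching cannot be dropped from Theorem 3.** Take $n=1$ and $M=K_d=\Pi=1$. The node has transfer function $1/Z$, where $Z(p)=p+1+1/(p+1)$. Let the edge be a minimal realization of
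$$k(p)=\frac{(p+1)^2}{(p+100)^3}.$$
For $\omega\ge0$ we have $\arg Z(j\omega)\in[0,\pi/2)$ and $\arg k(j\omega)\in(-\pi/2,\pi)$. The Nyquist curve of $k/Z$ therefore avoids the negative real axis. Diagonalizing the Laplacian shows that every fixed graph is exponentially stable.

However, $\arg k(10j)\approx151^\circ$, so the edge is not passive. By Theorem 3, some admissible network fails to track.

## 6. Conclusions

Under (A1)–(A3), convergence on every finite switching network forces passivity with respect to one nonzero constant multiplier. For Slotine–Li agents with indecomposable inertia, this is passivity in the ordinary sense. Within the class of Theorem 3, the passive edge controllers are exactly those that work on every network.

The networks we construct are large and switch quickly, and we give no bound on their size. Under a bound on the degree, a small-gain argument admits weak non-passive edges, so the converse cannot hold in that form. Whether Theorem 1 survives a dwell-time restriction on each link remains open.
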